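# The Bandwidth Cost of Momentum Approximation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum approximation (Yu et al., 2024) rebuilds synchronous momentum from the sums of stale updates that a buffered asynchronous server receives. We determine how accurately this can be done when each client uploads $k$ model-sized linear encodings of its update and the server processes the sums arbitrarily. We assume independent arrivals, a nonincreasing log-concave staleness law of scale $\tau$, cohorts of at least $\tau$ clients, a long horizon, and updates restricted only by a second-moment bound. For momentum parameter $\beta$, let $n=1/(1-\beta^2)$ and $L=\ln\min(n,\tau)$. As $L\to\infty$, the worst-case mean squared error of every such protocol is at least

$$
(1-o(1))\min_{0<x\le1}\left\{\frac1x+\frac{\tau L}{n}\coth\frac{\pi^2(k-x)}{L}\right\}
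$$

times that of synchronous momentum. An explicit protocol attains this value when $k=1$ or the model dimension is even. For $n\asymp\tau$, one aggregate per round loses a factor $\Theta(\ln^2\tau)$ and full access to the updates loses $\Theta(\ln\tau)$. To match full access within a constant factor, $\Theta(\ln\tau)$ aggregates are necessary and sufficient.

## 1 Introduction

In buffered asynchronous federated learning (AsyncFL), the server takes a step as soon as $C$ client updates have arrived [2]. These updates were computed at different model versions. With secure aggregation [7, 8] the server sees only their sum, so the versions are mixed before it can treat them differently.

This matters for momentum, which gives each version its own weight. Yu, Song, Wang and Chitnis [1] showed that the mixing biases these weights. They proposed *momentum approximation* (MA), in which the server recombines past sums by least squares. Under two conditions on the staleness matrix, they obtain an upper bound for MA of the same order as their upper bound for synchronous training (SyncFL). They leave the roles of the delay distribution and of the down-scaling of stale updates to future work.

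Equal upper bounds do not imply equal errors. MA could also be changed in several ways: clients could use other weights, the server could be nonlinear, or each client could contribute to several sums. We therefore ask: *how close to synchronous momentum can a protocol get with a given number of secure aggregates per round?*

**Contributions.** We answer this question, including the leading constant, for linear client encodings in the independent-arrival model of Section 3. The error is the worst-case mean squared error of the momentum vector. The limit is that of long staleness and momentum windows, $\tau,n\to\infty$.

- We prove a lower bound for every number $k$ of aggregates (Theorem 3.4). It covers adaptive, client-specific encoding matrices and biased or nonlinear servers. With one aggregate, the error can approach that of SyncFL only if $n/(\tau\ln^2\tau)\to\infty$.
- We give a matching protocol for $k=1$ and for all $k$ in even dimension (Theorem 3.5). It has no momentum bias and does not need the staleness matrix. Its clients use complex down-scaling exponents with real part $1/2$.
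- For $n=O(\tau)$ and even dimension, we show that $k$ aggregates cost a factor $(1+o(1))\coth(\pi^2k/L)$ relative to seeing every update (Corollary 4.1).
- For $n\asymp\tau$ and large cohorts, we show that every fixed down-scaling exponent $p\ne1/2$ in [1] loses a polynomial factor, whatever the server does (Proposition 4.2).

## 2 Background

**Momentum.** Let $\mu_s\in\mathbb R^d$ be the population average of the client updates at model version $s$. The ideal momentum is

$$
m_t^\star=(1-\beta)\sum_{s=1}^t\beta^{t-s}\mu_s .
$$

Suppose SyncFL estimates each $\mu_s$ from $C$ independent updates with second moment at most $S^2$. The worst-case stationary mean squared error of its momentum buffer is then

$$
\mathcal R_{\rm sync}=\frac{(1-\beta)^2S^2}{C}\,n,\qquad n=\frac1{1-\beta^2}.
$$

**Momentum approximation.** In [1], a client of staleness $j$ multiplies its update by $(j+1)^{-p}$. Up to sampling error, the received sums are $W\mu$ for a lower-triangular staleness matrix $W$. The server applies a lower-triangular matrix $A$, chosen so that $AW$ is close to the momentum matrix.

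Call the resulting estimates $\hat m_t$. The proofs in [1] control the final iterate by bounding the bias and sampling parts of

$$
\frac1T\sum_{t=1}^T\mathbb E\|\hat m_t-m_t^\star\|^2. \tag{1}
$$

For SyncFL they bound (1) by $O(T)$ times the client variance. They obtain the same order for MA when $W$ has full rank and $\mathbb E\|A\|_F^2=O(CT^2)$. We determine the minimax value of (1).

## 3 Approximating Momentum from $k$ Aggregates

**Notation and assumptions.** In round $t\le T$, clients $c=1,\dots,C$ arrive with stalenesses $j_{t,c}$ and updates $\Delta_{t,c}\in\mathbb R^d$. An *instance* is a sequence of distributions $P_1,\dots,P_T$ with means $\mu_1,\dots,\mu_T$. For $s\le0$, let $P_s$ be the point mass at zero.

**Assumption 3.1 (Independent arrivals, bounded updates).** The $j_{t,c}$ are drawn from a law $q=(q_j)_{j\ge0}$, independently of each other and of the past. Given these and the past, the updates $\Delta_{t,c}\sim P_{t-j_{t,c}}$ are independent. Each $P_s$ satisfies $\mathbb E\|\Delta\|^2\le S^2$.

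**Assumption 3.2 (Staleness law).** The sequence $q$ is nonincreasing and log-concave. We write $\tau=1/q_0$.

The moment bound is equivalent, up to constants, to the bounded-update and bounded-dissimilarity assumptions of [1] with a common constant. Assumption 3.2 covers the discrete half-normal, uniform and exponential laws, the three families considered in [1], and their truncations. The mean staleness lies between $(\tau-1)/2$ and $\tau-1$.

**Definition 3.3 (Protocol with $k$ aggregates).** In round $t$ the server receives

$$
r_t=\frac1C\sum_{c=1}^C G_{t,c}\Delta_{t,c},\qquad G_{t,c}\in\mathbb R^{kd\times d}.
$$

The matrices may depend on a shared random seed, on all stalenesses up to round $t$, and on $r_1,\dots,r_{t-1}$. The output $\hat m_t$ is any measurable function of this information and $r_t$. The protocol may know $q$. We let $\mathcal R_k$ be the infimum over protocols of the supremum over instances of (1).

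Naive momentum, MA and light-weight MA all have $k=1$. With $k=C$ the server can read every update.

Put $N=\min(n,\tau)$, $L=\ln N$, and

$$
\phi(y)=L\tanh\frac{\pi^2y}{L},\qquad 
V_k(x)=\frac nx+\frac{\tau L^2}{\phi(k-x)},\qquad 
V_k=\min_{0<x\le1}V_k(x).
$$

In Theorems 3.4 and 3.5, $o(1)$ tends to zero as $N\to\infty$, uniformly in all other parameters.

### 3.1 The Cost of Mixing Model Versions

Consider a client that arrived $a$ rounds ago with staleness $j$. Its version has age $a+j$. If this is well below $\tau$, about $C(a+j+1)/\tau$ updates of that version have arrived. A server that could average each version separately would therefore give the client a weight proportional to $\beta^{a+j}/(a+j+1)$.

As a function of $(a,j)$, these weights form a damped Hilbert matrix, which has about $L$ significant singular values. A server with $k$ aggregates must reuse the same $k$ sums at every later time $a$, so its weights have rank at most $k$. The following theorem quantifies the loss.

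**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, if $C\ge\tau$ and $T\ge nL$, then for all $k,d\ge1$,*

$$
\frac{\mathcal R_k}{\mathcal R_{\rm sync}}\ge(1-o(1))\frac{V_k}{n}.
$$

The proof is in Appendix A.1.

### 3.2 Matching Method: Complex Down-Scaling

For even $d$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Multiplying an update by a complex number is then a real linear map and uses one aggregate. Index the aggregates by the integers $-\lfloor(k-1)/2\rfloor\le l\le\lfloor k/2\rfloor$, and fix $x\in(0,1)$.

**Client weights.** Let $\xi_l=2\pi l/L$ and $p_l=\frac12+\mathrm i\xi_l$. Define

$$
b_l(j)=\frac{\Gamma(j+1-p_l)}{j!},\qquad 
u_l(j)=\sqrt{\frac\tau L}\;b_l(j)\,\mathbf 1[j<N],\qquad 
f(j)=\frac{\beta^j}{\sqrt Z},
$$

where $Z=\sum_jq_j\beta^{2j}$. Since $b_l(j)\sim(j+1)^{-p_l}$, this is polynomial down-scaling with a complex exponent. A client of staleness $j$ contributes $g_l(j)\Delta$ to aggregate $l$, where

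$$
g_0=\sqrt x\,f+\sqrt{1-x}\,u_0,\qquad g_l=u_l\quad(l\ne0).
$$

The term $f$ is the ordered-momentum weight of [5, 6]. Roughly, it uses a fraction $x$ of one aggregate to average old versions, and the remaining $k-x$ aggregates separate recent ones.

**Server update.** Let $w_l(z)=\sum_jq_jg_l(j)z^j$, $M(z)=1/(1-\beta z)$ and $\rho=1-1/N$. Set

$$
A_l(z)=\frac{\sqrt{\tau L}\,(1-z)^{1-p_l}}{\Gamma(1-p_l)(1-\rho z)}.
$$

Let $\zeta_0=(1-x)\pi^2$, let $\zeta_l=\pi^2\operatorname{sech}^2(\pi\xi_l)$ for $l\ne0$, and let $\lambda_l=\zeta_l/\sum_{l'}\zeta_{l'}$. The server uses the filters

$$
a_l=\lambda_lA_l\quad(l\ne0),\qquad 
a_0=\frac{M-\sum_{l\ne0}a_lw_l}{w_0}. \tag{2}
$$

Write $a_{l,i}$ for their Taylor coefficients and $r_{t,l}$ for aggregate $l$ of round $t$. The output is

$$
\hat m_t=(1-\beta)\sum_l\sum_{i=0}^{t-1}a_{l,i}\,r_{t-i,l}.
$$

The identity $\sum_la_lw_l=M$ makes the estimate unbiased. For $k=1$ all weights are real.

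**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, suppose $k=1$ or $d$ is even. For a suitable $x$, and using at most $k$ aggregates, this protocol satisfies*

$$
\mathbb E\|\hat m_t-m^\star_t\|^2\le(1+o(1))\frac{V_k}{n}\,\mathcal R_{\rm sync}
$$

*for every $C$, every $t$ and every instance. The bound also holds when each $P_s$ depends on the history before round $s$, as it does during training.*

The proof is in Appendix A.2.

## 4 Comparison with Baselines

**Impact of the number of aggregates.** The two theorems give closed forms in the main cases.

**Corollary 4.1.** *Under the hypotheses of both theorems, as $N\to\infty$,*

$$
\frac{\mathcal R_1}{\mathcal R_{\rm sync}}\sim\Big(1+\frac L\pi\sqrt{\frac\tau n}\Big)^2,\qquad 
\frac{\mathcal R_C}{\mathcal R_{\rm sync}}\sim1+\frac{\tau L}{n}.
$$

*If also $n=O(\tau)$, then $\mathcal R_k/\mathcal R_C\sim\coth(\pi^2k/L)$ uniformly in $k$.*

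*Proof.* For $k=1$, use $\phi(1-x)\sim\pi^2(1-x)$ and $\min_x\{a/x+b/(1-x)\}=(\sqrt a+\sqrt b)^2$. For $k=C\ge e^L$, use $\phi(k-x)\sim L$. Finally, $V_k\ge\tau L^2/\phi(k)$, and $x=L^{-1/2}$ attains this asymptotically when $n=O(\tau)$. ∎

Thus, for $n=O(\tau)$ and fixed $\epsilon>0$, the number of aggregates needed to come within a factor $1+\epsilon$ of full access is

$$
(1+o(1))\,\frac{L}{2\pi^2}\ln\Big(1+\frac2\epsilon\Big).
$$

**Impact of the down-scaling exponent.** Now fix $G_{t,c}=g(j_{t,c})I_d$ for a bounded $g\ge0$ with $g(0)>0$. Let $\mathcal R(g)$ be the minimax value of (1) over servers, and put

$$
\Psi(g)=\liminf_{T\to\infty}\ \liminf_{C\to\infty}\ \mathcal R(g)/\mathcal R_{\rm sync}.
$$

**Proposition 4.2.** *Under Assumptions 3.1 and 3.2, for every integer $1\le D\le N$,*

$$
\Psi(g)\ge\frac{\tau}{8n}\cdot\frac{D\sum_{j\le\tau/2}g(j)^2}{\big(\sum_{j<D}g(j)\big)^2}.
$$

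The proof is in Appendix A.1. For $n\asymp\tau$ and fixed $p$, taking $D=1$ or $D=\lfloor N\rfloor$ gives the first three rows below. The last two follow from the theorems.

| Client weights | Error relative to SyncFL, best server |
|---|---|
| $(j+1)^{-p}$ with $0\le p<1$, $p\neq\frac12$ | $\Omega(\tau^{\lvert1-2p\rvert})$ |
| $(j+1)^{-1}$ | $\Omega(\tau/\ln^2\tau)$ |
| $(j+1)^{-p}$ with $p>1$, or $\beta^j$ | $\Omega(\tau)$ |
| Optimal, $k=1$ | $\Theta(\ln^2\tau)$ |
| Optimal, general $k$ ($d$ even) | $\Theta(\ln\tau+k^{-1}\ln^2\tau)$ |

Yu et al. observe that a larger $p$ reduces the least-squares residual, but that $p$ cannot be made too large. The table quantifies the statistical cost of increasing it.

## 5 Related Work

**Momentum under asynchrony.** Mitliagkas et al. [4] showed that delays act like additional momentum. The closest work to ours is [1], from which we take the problem. Shi et al. [5] and Dahan et al. [6] weight each delayed gradient by its position in the synchronous order and prove convergence rates for smooth objectives. Those rates concern a different criterion and do not conflict with our bounds. We know of no earlier lower bound for (1) over all linear encodings, and no earlier tradeoff in $k$. Polynomial down-scaling, including $p=1/2$, was used as a heuristic in [2, 3].

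**Cost of secure aggregation.** So et al. [8] construct secure aggregation for buffered AsyncFL. Chen et al. [9] characterize the communication needed for private mean estimation in one round. The cost studied here arises across rounds, because one sum must serve many later estimates.

**Matrix factorization.** Factorizations of prefix-sum and momentum matrices are central to private continual release [10–14]. The square-root factorization and the constant $\ln^2 N/\pi^2$ are known there [11, 12], and the second-order term is nearly determined [13]. Our weight $u_0$ is that square-root sequence, and our case $k=1$, $n=O(\tau)$ has the same constant. Those results concern noise added after encoding. Here the noise enters before encoding and is shared among the $k$ sums, and the dependence on $k$ and $x$ does not follow from them.

**Proof techniques.** Lemma A.1 is a van Trees argument [15], of the kind used under communication constraints in [16]. The passage from Hankel matrices to convolution operators is classical [17]. We bound the eigenvalue sums by the method of Li and Yau [18]. Lemma A.5 begins with the Eneström–Kakeya argument.

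## 6 Conclusion

For independent arrivals and nonincreasing log-concave staleness, we found the asymptotic minimax error of momentum approximation from $k$ linear aggregates, with attainment for $k=1$ or even dimension. The momentum bias can be removed entirely. When the staleness and momentum windows are comparable, however, no protocol recovers the synchronous error. Additional aggregates can remove one of the two logarithmic factors, and the other remains even without secure aggregation.

## A Proofs and Discussion

**Notation.** For a compact positive semidefinite operator, $\Lambda_k$ denotes the sum of its $k$ largest eigenvalues. In asymptotic statements we take $N$ sufficiently large.

Log-concavity gives $q_0q_{i+j}\le q_iq_j$. Summing over $i$ yields $\sum_{i\ge j}q_i\le\tau q_j$. Together with monotonicity, this implies

$$
1-j/\tau\le\tau q_j\le1,\qquad \sum_jjq_j\le\tau. \tag{3}
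$$

We also use $1/(2n)\le1-\beta\le1/n$.

### A.1 Lower Bounds

Fix $\delta\in(0,1)$. The hard instances are $P_s=\mathcal N(\mu_s,\sigma^2I_d)$ with $\sigma^2=(1-\delta)S^2/d$. Draw all coordinates of $\mu_1,\dots,\mu_T$ independently from the density $b^{-1}\cos^2(\pi y/2b)$ on $[-b,b]$, where $b^2=\delta S^2/d$. This density has Fisher information $\pi^2/b^2$, and every resulting instance satisfies the moment bound.

Fix a protocol. We may assume $\|\hat m_t\|\le S$, by projection. We may also assume $G_{t,c}=0$ when $j_{t,c}\ge t$, since those updates are zero. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^{Cd}$ onto the row space of $[G_{t,1},\dots,G_{t,C}]$.

For a nonnegative $h\in\ell^2$, put $v_j=(h_{a+j})_{a\ge0}$. Let $H_t$ be the matrix with the $C$ rows $v_{j_{t,c}}^\top$. Define

$$
B=\frac1T\sum_{t=1}^T\sum_{j<t}\beta^jh_j,\qquad 
J=\frac1{TCd}\sum_{t=1}^T\mathbb E\|\Pi_t(H_t\otimes I_d)\|_F^2 .
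$$

**Lemma A.1.** *The worst-case value of (1) is at least*

$$
\frac{(1-\beta)^2S^2}{C}\cdot\frac{B^2}{J/(1-\delta)+\pi^2\|h\|^2/(\delta C)}.
$$

*Moreover, $J\le\mathbb E\Lambda_k(\hat\Sigma)$, where $\hat\Sigma=\frac1C\sum_cv_{j_c}v_{j_c}^\top$ and $j_1,\dots,j_C$ are independent with law $q$.*

*Proof.* Condition on the seed and the stalenesses. Let $X_t$ stack the updates of round $t$, and let $\bar X_t$ be its mean given $\mu$. Given the earlier aggregates, observing $r_t$ is equivalent to observing $\Pi_tX_t$. Relative to $\mu=0$, the likelihood of $r_1,\dots,r_i$ is therefore

$$
\prod_{t\le i}\exp\Big(\sigma^{-2}\langle\Pi_tX_t,\bar X_t\rangle-\tfrac12\sigma^{-2}\|\Pi_t\bar X_t\|^2\Big).
$$

Fix $i\le T$ and a coordinate vector $\nu\in\mathbb R^d$. Differentiate the logarithm of prior times likelihood in the direction that moves $\mu_s$ by $h_{i-s}\nu$ for each $1\le s\le i$. The derivative is

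$$
\Xi_{i,\nu}=\Xi^{\rm prior}_{i,\nu}+\sigma^{-2}\sum_{t\le i}\big\langle X_t-\bar X_t,\ \Pi_t\big((H_t)_{[:,i-t]}\otimes\nu\big)\big\rangle .
$$

Each summand has mean zero given $\mu$ and the earlier rounds. Hence

$$
\mathbb E\,\Xi_{i,\nu}^2\le\frac{\pi^2\|h\|^2}{b^2}+\sigma^{-2}\sum_{t\le i}\mathbb E\big\|\Pi_t\big((H_t)_{[:,i-t]}\otimes\nu\big)\big\|^2 .
$$

The prior vanishes on the boundary of its support, so integration by parts in $\mu$ gives

$$
\mathbb E\big[\langle\hat m_i-m_i^\star,\nu\rangle\,\Xi_{i,\nu}\big]=(1-\beta)\sum_{j<i}\beta^jh_j .
$$

Remove the conditioning, sum over $i$ and $\nu$, and apply Cauchy–Schwarz. With $\bar{\mathcal R}$ the prior average of (1),

$$
\big(Td(1-\beta)B\big)^2\le T\bar{\mathcal R}\cdot Td\,\big(\pi^2\|h\|^2/b^2+CJ/\sigma^2\big).
$$

This is the first claim. For the second, $\Pi_t$ has rank at most $kd$, and each singular value of $H_t$ occurs $d$ times in $H_t\otimes I_d$. Thus $\|\Pi_t(H_t\otimes I_d)\|_F^2\le d\,\Lambda_k(H_t^\top H_t)$. ∎

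We next define a smoothly truncated Hilbert matrix $K$. Let $y_0=1-1/L$, $y_1=1-L/N$, and

$$
\kappa_j=\int_{y_0}^{y_1}y^j\,dy,\qquad K=(\kappa_{a+j})_{a,j\ge0}.
$$

**Lemma A.2.** *Every finite-rank $Q$ with $0\preceq Q\preceq I$ satisfies $\operatorname{tr}(QK^2)\le\phi(\operatorname{tr}Q)$. In particular, $\operatorname{tr}K^2\le L$.*

*Proof.* We have $K=\mathcal A^*\mathcal A$, where $\mathcal A:\ell^2\to L^2[y_0,y_1]$ maps a sequence to its power series. So $K$ has the same nonzero eigenvalues as $\mathcal A\mathcal A^*$, whose kernel is $1/(1-yy')$. The unitary change of variables $y=\tanh u$ turns this kernel into $\operatorname{sech}(u-u')$, on an interval of length

$$
\operatorname{artanh}y_1-\operatorname{artanh}y_0\le\tfrac12(L-2\ln L+\ln2)\le L/2 .
$$

Take orthonormal eigenfunctions $f_1,\dots,f_m$ for the $m$ largest eigenvalues and extend them by zero. Put $\psi(\xi)=\frac1{2\pi}\sum_i|\hat f_i(\xi)|^2$. Plancherel's theorem gives $\int\psi=m$, and Bessel's inequality gives $\psi\le L/(4\pi)$.

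The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, which decreases in $|\xi|$. Therefore

$$
\Lambda_m(K^2)\le\int\pi^2\operatorname{sech}^2\!\Big(\frac{\pi\xi}2\Big)\psi(\xi)\,d\xi
\le\frac L{4\pi}\int_{|\xi|\le2\pi m/L}\pi^2\operatorname{sech}^2\!\Big(\frac{\pi\xi}2\Big)d\xi=\phi(m).
$$

In an eigenbasis of $K$, the diagonal entries of $Q$ lie in $[0,1]$. So $\operatorname{tr}(QK^2)$ is at most the linear interpolant of $m\mapsto\Lambda_m(K^2)$ evaluated at $\operatorname{tr}Q$. Concavity of $\phi$ finishes the proof. ∎

**Proof of Theorem 3.4.**

*Choice of direction.* Write $V=V_k$, let $x_*$ minimize $V_k(x)$, and put

$$
\alpha=\frac{\sqrt n}{x_*},\qquad\gamma=\frac{\sqrt\tau L}{\phi(k-x_*)},\qquad 
h_j=\frac{\alpha\beta^j}{\sqrt n}+\gamma\sqrt\tau\,\kappa_j .
$$

The concave function $\alpha^2x+\gamma^2\phi(k-x)$ has derivative $-V_k'(x_*)$ at $x_*$. This derivative is zero if $x_*<1$ and nonnegative if $x_*=1$. So $x_*$ maximizes the function on $[0,1]$, and

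$$
\max_{0\le x\le1}\{\alpha^2x+\gamma^2\phi(k-x)\}=V=\alpha\sqrt n+\gamma\sqrt\tau L. \tag{4}
$$

In particular $\alpha^2\le V$ and $\gamma^2\phi(k)\le V$, where $\phi(k)\asymp\min(k,L)$.

*The numerator.* On $[y_0,y_1]$ we have $1-\beta y\le(1-y)+1/N\le(1+1/L)(1-y)$. Thus

$$
\sum_j\beta^j\kappa_j=\int_{y_0}^{y_1}\frac{dy}{1-\beta y}\ge\frac{L-2\ln L}{1+1/L}.
$$

By (4), $\sum_j\beta^jh_j\ge(1-o(1))V$. Since $h$ is nonincreasing, the terms with $j\ge t$ make up at most a fraction $\beta^t$ of this sum. As $\frac1T\sum_t\beta^t\le2n/T\le2/L$, we obtain $B\ge(1-o(1))V$.

*The mean of $\hat\Sigma$.* Let $K_j$ be column $j$ of $K$, and let $\mathbf e=(\beta^a/\sqrt n)_{a\ge0}$, a unit vector. Then $v_j=\alpha\beta^j\mathbf e+\gamma\sqrt\tau K_j$. By (3),

$$
\Sigma:=\mathbb E\hat\Sigma\preceq\alpha^2\mathbf e\mathbf e^\top+\gamma^2K^2+\alpha\gamma(\mathbf e\mathbf y^\top+\mathbf y\mathbf e^\top),\qquad 
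\mathbf y=\sqrt\tau\sum_jq_j\beta^jK_j .
$$

Using $1-yy'\ge\sqrt{(1-y)(1-y')}$,

$$
\Big\|\sum_jK_j\Big\|^2=\iint_{[y_0,y_1]^2}\frac{dy\,dy'}{(1-y)(1-y')(1-yy')}\le\frac{4N}L .
$$

All entries are nonnegative, so both $\|\mathbf y\|$ and $\|K\mathbf e\|$ are at most $2/\sqrt L$.

Let $\Pi$ be a rank-$k$ orthogonal projection on $\ell^2$, and put $x=\|\Pi\mathbf e\|^2$. The operator $Q=(I-\mathbf e\mathbf e^\top)\Pi(I-\mathbf e\mathbf e^\top)$ has trace $k-x$. By Lemma A.2,

$$
\|\Pi K\|_F\le\|\Pi(I-\mathbf e\mathbf e^\top)K\|_F+\|K\mathbf e\|\le\sqrt{\phi(k-x)}+2/\sqrt L .
$$

Consequently, by (4),

$$
\operatorname{tr}(\Pi\Sigma)\le\alpha^2x+\gamma^2\Big(\sqrt{\phi(k-x)}+\frac2{\sqrt L}\Big)^2+\frac{4\alpha\gamma}{\sqrt L}\le(1+o(1))V .
$$

Hence $\Lambda_k(\Sigma)\le(1+o(1))V$.

*The fluctuation of $\hat\Sigma$.* We have $\kappa_j\le\min(1/L,1/(j+1))$, so $\|K_j\|^2=O(1/(j+L))$. It follows that $\sum_jq_j\|v_j\|^4=O(\alpha^4+\gamma^4\tau/L)$. If $k\le L^2$, then $C\ge\tau$ gives

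$$
\mathbb E\Lambda_k(\hat\Sigma)-\Lambda_k(\Sigma)\le\sqrt k\,\mathbb E\|\hat\Sigma-\Sigma\|_F
=O\big(\alpha^2\sqrt{k/\tau}+\gamma^2\sqrt{k/L}\big)=o(V).
$$

The last step uses $\sqrt k\le\min(k,L)$ and $\tau\ge e^L$. If $k>L^2$, then $\phi(k-1)\sim L$, and (4) at $x=1$ gives

$$
\mathbb E\Lambda_k(\hat\Sigma)\le\operatorname{tr}\Sigma\le\alpha^2+\gamma^2L+4\alpha\gamma/\sqrt L\le(1+o(1))V .
$$

In both cases $J\le(1+o(1))V$.

*Conclusion.* We have $\|h\|^2/C=O(\alpha^2/\tau+\gamma^2/L)=O(V/L)$. Lemma A.1 with $\delta=L^{-1/2}$ now gives $\mathcal R_k\ge(1-o(1))(1-\beta)^2S^2V/C$. ∎

**Proof of Proposition 4.2.** Apply Lemma A.1 with $h_j=\mathbf 1[j<D]$. Here $\Pi_t$ projects onto $(g(j_{t,c})\mathbf 1[j_{t,c}<t])_c\otimes\mathbb R^d$. The quantity $\|\Pi_t(H_t\otimes I_d)\|_F^2/(Cd)$ is at most $D$. As $C\to\infty$, it converges in probability, and hence in mean, to

$$
\frac{\sum_{a<D}\big(\sum_{j<t}q_jg(j)h_{a+j}\big)^2}{\sum_{j<t}q_jg(j)^2}.
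$$

For $t>\tau$, (3) bounds this by

$$
\frac{2D\big(\sum_{j<D}g(j)\big)^2}{\tau\sum_{j\le\tau/2}g(j)^2}.
$$

The prior term in Lemma A.1 vanishes as $C\to\infty$. As $T\to\infty$, the rounds $t\le\tau$ become negligible and $B\to\sum_{j<D}\beta^j\ge D/2$. Let $\delta\to0$. ∎

### A.2 Upper Bound

Fix $\epsilon\in(0,\frac12)$. We prove the bound with $V_k(x)$ in place of $V_k$, for $x\in[\epsilon,1-\epsilon]$ and $k\le L/\epsilon$.

This suffices for the theorem. Moving $x$ into that interval costs at most a factor $1/(1-\epsilon)$, by concavity of $\phi$. Replacing a larger $k$ by $\lfloor L/\epsilon\rfloor$ costs at most a factor $\coth(\pi^2/\epsilon)+o(1)$. Both factors tend to 1 as $\epsilon\to0$.

Below, constants and $o(\cdot)$ terms depend only on $\epsilon$. Power series carry the $\ell^2$ inner product of their coefficients, which by Parseval is the mean inner product over the unit circle. Client weights carry $\langle g,g'\rangle_q=\sum_jq_jg(j)\overline{g'(j)}$.

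On the circle we write $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, and $\bar\omega=|\omega|+1/N\asymp|1-\rho z|$. We have

$$
\|M\|^2=n,\qquad|M|\lesssim1/|\omega|,\qquad|A_l|\lesssim\sqrt{\tau L|\omega|}\,/\bar\omega .
$$

**Lemma A.3.** *If the filters have finite norm and $\sum_la_lw_l=M$, then*

$$
\mathbb E\|\hat m_t-m_t^\star\|^2\le\frac{(1-\beta)^2S^2}{C}\Big\|\sum_la_l\otimes g_l\Big\|^2 ,
$$

*including when each $P_s$ depends on the history before round $s$.*

*Proof.* Given the history before round $t$, the mean of $r_{t,l}$ is $\sum_jq_jg_l(j)\mu_{t-j}$. Replacing every aggregate by its conditional mean turns $\hat m_t$ into $m_t^\star$. So the error is a sum of martingale differences, one per round. The term from round $t-i$ is a centered average of $C$ conditionally independent vectors. Its second moment is at most

$$
\frac{(1-\beta)^2S^2}C\sum_jq_j\Big|\sum_la_{l,i}g_l(j)\Big|^2 .
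$$

Sum over $i$. ∎

Let $U_l(z)=\sum_jq_ju_l(j)z^j$ and $F(z)=\sum_jq_jf(j)z^j$. Then $w_0=\sqrt xF+\sqrt{1-x}\,U_0$, and $w_l=U_l$ for $l\ne0$.

**Lemma A.4.** *On the closed unit disc, $|U_l|\lesssim\sqrt{N/(\tau L)}$. On the circle,*

$$
|U_l|\lesssim(\tau L\bar\omega)^{-1/2},\qquad A_lU_l=\frac1{1-\rho z}+O\big(N^{-1/2}\bar\omega^{-3/2}\big).
$$

*Proof.* Put $\chi_j=\tau q_j\mathbf 1[j<N]$. This sequence is nonincreasing, and $0\le1-\chi_j\le\min(1,j/N)$ by (3). Since $|\xi_l|\le\pi/\epsilon$,

$$
b_l(j)=(j+1)^{-p_l}\big(1+O(\tfrac1{j+1})\big),\qquad b_l(j-1)-b_l(j)=\frac{p_l}{j}\,b_l(j-1). \tag{5}
$$

We have $\sqrt{\tau L}\,U_l=\sum_j\chi_jb_l(j)z^j$, which gives the first bound.

By (5) and summation by parts, the sequence $(1-\chi_j)b_l(j)$ has total variation at most a constant times

$$
\sum_{j\ge1}(1-\chi_j)j^{-3/2}+\sum_{j\ge1}(\chi_{j-1}-\chi_j)j^{-1/2}\lesssim\sum_{j\ge1}\min(1,j/N)\,j^{-3/2}\lesssim N^{-1/2}.
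$$

The binomial series gives $\sum_jb_l(j)z^j=\Gamma(1-p_l)(1-z)^{p_l-1}$. Therefore

$$
\sqrt{\tau L}\,(1-z)U_l(z)=\Gamma(1-p_l)(1-z)^{p_l}+O(N^{-1/2}).
$$

This proves both estimates on the circle when $|\omega|\ge1/N$. For $|\omega|<1/N$ they follow from the first bound, since $A_lU_l$ and $1/(1-\rho z)$ are then both $O(N)$. ∎

The server divides by $w_0$, so we need to control how small this function can be.

**Lemma A.5.** *The function $w_0$ has no zero in the closed unit disc. For some constant $c_0>0$, $|w_0|\gtrsim\sqrt{N/\tau}$ on $|\omega|\le c_0/N$. The function $\vartheta=1/(\tau L\bar\omega|w_0|^2)$ satisfies*

$$
\vartheta\lesssim1,\qquad\int_{-\pi}^{\pi}\frac{\vartheta(\omega)}{N\bar\omega^2}\,d\omega=o(1).
$$

*Proof.* By (3),

$$
\sum_jq_j\beta^j\le\frac{2N}\tau,\qquad\sum_jjq_j\beta^j\le\min\Big(\tau,\frac{4n^2}\tau\Big)\le\frac{4N^2}\tau .
$$

For $j\le N/2$, each of $\tau q_j$, $\beta^j$ and $\rho^j$ is at least $1/2$. Hence

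$$
Z\asymp N/\tau,\qquad F(\rho)\asymp F(1)\asymp\sqrt{N/\tau},\qquad F'(1)\lesssim N\sqrt{N/\tau}. \tag{6}
$$

Also $|F(z)-F(1)|\le|\omega|F'(1)$ and $|U_0|=o(\sqrt{N/\tau})$. This proves the bound on $|\omega|\le c_0/N$, and shows that $w_0(\rho)\asymp w_0(1)\asymp\sqrt{N/\tau}$.

The coefficients $w_{0,j}$ are nonincreasing and summable, so

$$
(1-z)w_0(z)=\sum_{j\ge1}(w_{0,j-1}-w_{0,j})(1-z^j).
$$

By (5), $w_{0,j-1}-w_{0,j}\gtrsim(\tau L)^{-1/2}j^{-3/2}$ for $1\le j\le N/2$. The right side therefore has positive real part whenever $|z|\le1$ and $z\ne1$. As $w_0(1)>0$, there are no zeros.

For $|\omega|\ge c_0/N$, keep only the terms with $j\le\min(N/2,\pi/|\omega|)$. For these, $1-\cos j\omega\gtrsim j^2\omega^2$, and we get

$$
\operatorname{Re}[(1-z)w_0]\gtrsim\sqrt{|\omega|/(\tau L)} .
$$

Thus $\vartheta\lesssim1$ on the whole circle.

The Poisson kernel at $\rho$ is comparable to $1/(N\bar\omega^2)$. The function $\ln(w_0(1)/|w_0|)$ is nonnegative, harmonic in the disc, continuous up to the boundary, and $O(1)$ at $\rho$. By Markov's inequality, the set where $|w_0|<L^{-1/4}w_0(1)$ has Poisson measure $O(1/\ln L)$. Outside this set, $\vartheta\lesssim L^{-1/2}$. The integral is therefore $O(1/\ln L)$. ∎

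**Lemma A.6.** *For all indices $l,l'$,*

$$
\langle g_l,g_{l'}\rangle_q=\mathbf 1[l=l']+O(L^{-1/2}),\qquad\langle A_l,M\rangle=O(\tau\sqrt L),
$$

$$
\langle A_l,A_{l'}\rangle=\frac{\tau L^2\cosh^2(\pi\xi_l)}{\pi^2}\mathbf 1[l=l']+O(\tau L).
$$

*Proof.* By (5) and comparison of the sum with an integral,

$$
L\langle u_l,u_{l'}\rangle_q=\sum_j\chi_jb_l(j)\overline{b_{l'}(j)}=\int_0^Le^{-\mathrm i(\xi_l-\xi_{l'})y}dy+O(1)=L\,\mathbf 1[l=l']+O(1).
$$

Moreover $\|f\|_q=1$, and $\langle u_l,f\rangle_q=U_l(\beta)/\sqrt Z=O(L^{-1/2})$. This gives the first claim. The second follows from

$$
|\langle A_l,M\rangle|\lesssim\sqrt{\tau L}\int|\omega|^{-1/2}\bar\omega^{-1}d\omega\lesssim\sqrt{\tau LN}.
$$

For the third, use $\arg(1-z)=(\omega-\pi\operatorname{sgn}\omega)/2$. On $1/N\le|\omega|\le1$,

$$
\frac{(1-z)^{1-p_l}\overline{(1-z)^{1-p_{l'}}}}{|1-\rho z|^2}
=|\omega|^{-1-\mathrm i(\xi_l-\xi_{l'})}e^{-\pi(\xi_l+\xi_{l'})\operatorname{sgn}(\omega)/2}\Big(1+O\big(|\omega|+(N\omega)^{-2}\big)\Big).
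$$

The error term and the rest of the circle contribute $O(1)$ to the integral. The mean over the circle is thus $\frac L\pi\cosh(\pi\xi_l)\mathbf 1[l=l']+O(1)$. Finish with $|\Gamma(1-p_l)|^2=\pi/\cosh(\pi\xi_l)$. ∎

**Proof of Theorem 3.5.** By Lemma A.5, the filters (2) are bounded and analytic in the disc, so Lemma A.3 applies. Write $V=V_k(x)$. Note that $V\gtrsim n+\tau L+\tau L^2/k$ and $\lambda_l\asymp1/k$.

Substituting $U_0=(w_0-\sqrt xF)/\sqrt{1-x}$ gives

$$
a_0=\frac{\lambda_0A_0}{\sqrt{1-x}}+\frac M{\sqrt x}+E_1+E_2+E_3,
$$

where

$$
E_1=\frac1{w_0}\Big(\frac1{1-\rho z}-\sum_l\lambda_lA_lU_l\Big),\qquad 
E_2=-\lambda_0\sqrt{\frac x{1-x}}\,\frac{A_0F}{w_0},
$$

$$
E_3=M\,(Y-x^{-1/2}),\qquad Y=\frac{(\beta-\rho)z}{(1-\rho z)w_0}.
$$

We show that each error term has squared norm $o(V)$.

*First error term.* Since $\sum_l\lambda_l=1$, Lemmas A.4 and A.5 give

$$
\|E_1\|^2\lesssim\tau L\int\frac{\vartheta}{N\bar\omega^2}\,d\omega=o(\tau L).
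$$

*Second error term.* The same lemmas give $|U_0|\lesssim|w_0|$, and hence $|F|\lesssim|w_0|$. The coefficients of $F$ are nonincreasing, so by (6),

$$
|F|\le\frac{2q_0f(0)}{|1-z|}\lesssim\frac1{\sqrt{\tau N}\,|\omega|}.
$$

Together with $\vartheta\lesssim1$, these give $|F/w_0|^2\lesssim\min(1,L/(N\bar\omega))$. Therefore

$$
\|E_2\|^2\lesssim\frac{\tau L}{k^2}\int\min\Big(1,\frac L{N\bar\omega}\Big)\frac{d\omega}{\bar\omega}\lesssim\frac{\tau L\ln L}{k^2}=o(V).
$$

*Third error term.* We have $0\le\beta-\rho\le1/N$. On $|\omega|\ge c_0/N$, it follows that $|MY|^2\lesssim\tau L\vartheta/(N\bar\omega^2)$, whose integral is $o(\tau L)$. On $|\omega|\le c_0/N$, Lemma A.5 gives $|Y|^2\lesssim\tau/N$.

If $n\le\tau\sqrt L$, these bounds yield $\|E_3\|^2\lesssim o(\tau L)+n\tau/N=o(\tau L)$, because $n\tau/N=\max(n,\tau)$.

If $n>\tau\sqrt L$, then $N=\tau$ and $Y$ is bounded on $|\omega|\le c_0/N$. Put $\omega_1=(n\tau)^{-1/2}=o(1/N)$. On $|\omega|\le\omega_1$, (3) gives $F=1+o(1)$. On the same arc, $U_0=o(1)$ and $(\beta-\rho)z/(1-\rho z)=1+o(1)$. So $Y=x^{-1/2}+o(1)$ there. Outside this arc, $\int_{|\omega|>\omega_1}|M|^2\lesssim1/\omega_1=o(n)$. Hence $\|E_3\|^2=o(n+\tau L)$.

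*Main term.* Let $\tilde a_0=\lambda_0A_0/\sqrt{1-x}$ and $\tilde a_l=a_l$ for $l\ne0$. By Lemma A.6,

$$
\Big\|\frac M{\sqrt x}\otimes g_0+\sum_l\tilde a_l\otimes g_l\Big\|^2
=(1+o(1))\Big(\frac nx+\tau L^2\sum_l\frac{\lambda_l^2}{\zeta_l}\Big)+O(\tau\sqrt L).
$$

The last term collects all cross terms, using $\sum_l\lambda_l=1$. Also $\sum_l\lambda_l^2/\zeta_l=1/\sum_l\zeta_l$. To evaluate this sum, write

$$
\phi(k-x)=\int_{-(k-x)/2}^{(k-x)/2}\pi^2\operatorname{sech}^2(2\pi^2y/L)\,dy .
$$

Cut the range into consecutive intervals, one for each index $l$, of length $1-x$ for $l=0$ and length 1 otherwise. Interval $l$ lies within distance 2 of $l$, and the logarithm of the integrand is $(4\pi^2/L)$-Lipschitz. Hence $\sum_l\zeta_l=(1+O(1/L))\,\phi(k-x)$.

The main term thus has squared norm $(1+o(1))V$. The remainder $(E_1+E_2+E_3)\otimes g_0$ has norm $o(\sqrt V)$. Lemma A.3 completes the proof. ∎

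### A.3 Discussion

**Clipping and differential privacy.** Theorem 3.4 remains valid when independent privacy noise is added to the aggregates, because the server could generate that noise from its seed.

It also holds for updates clipped to norm $S$, in the limit $d\to\infty$ with the other parameters fixed. To see this, build the hard instances with $(1-1/L)S$ in place of $S$. By Gaussian concentration, an update exceeds norm $S$ with probability at most $e^{-d/(2L^2)}$. The effect of clipping on the means and on the law of the aggregates therefore vanishes.

## B Limitations

The results concern the error (1) of the momentum vector. They do not bound the final training loss or the final-iterate distance from below, and they do not contradict the upper bounds of [1]. As in that analysis, no smoothness links successive versions. If $\mu_s$ is known to change slowly, smaller errors may be possible.

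We sample arrivals independently from the population, whereas [1] samples in two stages. The lower bound does not cover nonlinear client encodings, and the upper bound does not include privacy noise.

The $o(1)$ terms decay slowly, so the theorems give no numerical guarantee at values such as $\beta=0.9$ and $\tau=20$. Since $\coth(\pi^2/L)$ is close to 1 for small $L$, the formula suggests that one well-chosen aggregate is adequate at such scales. We have not tested this experimentally.
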